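# The Price of Differential Privacy in Distributed Constrained Optimization, for Every Family of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many resource allocation problems, users with private constraints are steered by public prices toward the minimum of a smooth aggregate cost. This paper determines how much optimality must be given up to keep the constraints differentially private. We treat every family of convex constraints and every adjacency relation, not only the worst family. The answer is one explicit number Γ, which measures the noise needed to announce the users' total response to a single price. Under concentrated differential privacy, a distributed algorithm attains suboptimality proportional to Γ. For large populations, no private mechanism, distributed or not, improves on it by more than a universal constant. Solving the whole problem therefore costs as much as answering one query. Under pure differential privacy, Γ determines the loss up to the logarithm of the number of possible constraints. However, solving the problem can then be polynomially more costly than answering any one response query. As a case study, we compute Γ up to constants for two models of electric vehicle charging.

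## I. Introduction

A fleet of electric vehicles (EVs) can flatten the load on a power grid if its charging is coordinated. In a typical protocol, a server announces prices, each vehicle replies with a schedule, and the prices are revised [2]. The revised prices depend on when the vehicles are plugged in and how much energy they need, so they can disclose the habits of the owners.

Han, Topcu, and Pappas [1] formulated this as a problem of differential privacy [3] in which the sensitive data are the *constraints* of a convex program. Their algorithm calibrates noise to the sensitivity Δ of the projection onto a user's constraint set. It must stop after few iterations, because the noise grows with their number. For $n$ vehicles and privacy level $\epsilon$, they bound the suboptimality by $O((n\epsilon)^{-1/4})$, and they ask for tighter bounds.

A worst-case rate would answer only part of this question. An operator faces one particular family of constraints, such as vehicles or batteries, and needs to know what privacy costs for that family. Is Δ the right measure of difficulty? Is the cost of iterating real?

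*Contributions.* We associate a number Γ with every family of constraints, and we prove the following.

1. Under $\rho$-concentrated differential privacy, the smallest achievable suboptimality for $L$-smooth costs is $\Theta(L\Gamma/\rho)$. The constants are universal, and there are no logarithmic factors.
2. Under pure $\epsilon$-differential privacy, it lies between $\Omega(L\Gamma/\epsilon^2)$ and $O(L\Gamma\log|\mathcal F|/\epsilon^2)$ for every finite family $\mathcal F$.
3. Under pure privacy, the cost of iterating can be real. For some families in dimension $T$, optimization is more costly than every single response query by a factor $\Omega(T^{1/10})$.
4. For EV charging, the optimal rate is $n^{-2}$. When each vehicle is plugged in during one interval, its entire specification can be protected with a root-mean-square load error per slot of $O(\log^2T/\sqrt\rho)$ times the rate of one charger. This order is optimal.

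*Related work.* Joint differential privacy is due to Kearns et al. [5], and its connection with public prices to Hsu et al. [6]. Hsu et al. [7] solve separable convex programs by noisy dual gradient descent. Huang and Zhu [8], [9] obtain nearly matching bounds for packing. These results concern the worst case over all users who satisfy a norm bound. The lower bound in [8] recovers a private sum from the allocations of specially designed users. We borrow that idea, but we must carry it out inside an arbitrary given family, where no users can be designed.

Characterizations for every instance are known for *linear queries* [11]–[14], and our measure of the cost of one query comes from that literature. The new point is that the same measure governs an adaptive optimization problem.

Several of our tools have earlier sources:

- The conditional gradient method was applied to EV charging in [15] and to jointly private matrix completion in [16].
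- The fact that averaging offsets the growth of noise is used in [7] and [10].
- Our passage to pure privacy adapts the likelihood envelope and Maurey-type sampling that Fitzsimons [17] used for query release.
- The staggered offsets in our hard family follow Nemirovski [18].
- The EV computation uses the factorization of rectangles from [19].

*Paper organization.* Sections II and III set up the problem, and Section IV states the results. Section V analyzes the algorithm, and Section VI proves the lower bound. Section VII treats pure privacy, and Section VIII treats EV charging. Supporting proofs are in the appendices.

## II. Background: Distributed Constrained Optimization

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_t$ for a coordinate vector, and $[n]=\{1,\dots,n\}$. The projection onto a convex set $C$ is $\Pi_C$. For matrices, $\succeq$ is the semidefinite order, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_*$ is the sum of the singular values.

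### B. Distributed constrained optimization

Let $\mathcal F$ be any indexed family of nonempty compact convex subsets of the ball $\{r\in\mathbb R^T:\|r\|\le R\}$. User $i$ holds a set $C_i\in\mathcal F$. As in [1], the problem is

$$\min\ U\Big(\sum_{i=1}^n r_i\Big)\quad\text{s.t.}\quad r_i\in C_i,\ i\in[n].\tag{1}$$

Its optimal value is $U^*$.

Let $V$ be the span of all vectors $r-r'$ with $r,r'$ in a common member of $\mathcal F$. These are the directions in which the aggregate can be moved. Let $P$ be the orthogonal projector onto $V$. A cost is *admissible* if

$$U(x)=U_0(Px)+U_1(x-Px),$$

where $U_0$ is convex on $V$ and has an $L$-Lipschitz gradient. The second term is constant on the feasible set of (1).

If $V=\mathbb R^T$, the admissible costs are exactly the costs allowed in [1]. The *load-variance costs* $U(x)=\frac L2\|x-x_0\|^2$ are admissible for every family.

The *response* $b_C(p)$ of a set $C$ to a price $p\in\mathbb R^T$ is the lexicographically smallest minimizer of $\langle p,r\rangle$ over $r\in C$.

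## III. Problem Formulation

### A. Differential privacy

Fix any symmetric relation $\sim$ on $\mathcal F$. In [1], two sets are related when their parameters are close in a given metric.

**Definition 1** (Adjacent databases). Databases $D=(C_1,\dots,C_n)$ and $D'=(C_1',\dots,C_n')$ are *adjacent at $i$* if $C_i\sim C_i'$ and all their other entries agree.

**Definition 2** (Differential privacy [3], [4]). Let $\mu$ and $\mu'$ be the laws of a random output on two adjacent databases.

- The output is *$(\epsilon,\delta)$-private* if $\mu(E)\le e^\epsilon\mu'(E)+\delta$ for all such pairs and all events $E$. The case $\delta=0$ is *pure $\epsilon$-privacy*.
- The output is *$\rho$-concentrated private* if, for all such pairs and all $\alpha>1$, the Rényi divergence of order $\alpha$ between $\mu$ and $\mu'$ is at most $\alpha\rho$.

**Definition 3** (Joint privacy [5]). A *mechanism* maps a database to random schedules $r_i\in C_i$. It is *jointly private* if, for databases adjacent at $i$, the laws of $(r_j)_{j\ne i}$ satisfy the relevant inequality in Definition 2.

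A mechanism has *private broadcasts* if it publishes a private signal and each user computes a schedule from that signal and the user's own set. This is the model of [1], and it implies joint privacy [6]. Our upper bounds use private broadcasts. Our lower bounds hold for all jointly private mechanisms.

### B. Problem formulation: The price of privacy

**Problem 4.** Given $(\mathcal F,\sim)$, $L$, and a notion of privacy, determine

$$\mathrm{Price}=\sup_{n}\ \sup_{U}\ \inf_{\mathcal M}\ \sup_{D\in\mathcal F^n}\ \mathbb E\Big[U\Big(\sum_i r_i\Big)-U^*\Big],$$

where $U$ is admissible and $\mathcal M$ is jointly private. A subscript indicates the notion of privacy.

### C. Example application: EV charging

A vehicle with rate limits $\bar r\in[0,r_{\max}]^T$ and energy requirement $0\le E\le\sum_t\bar r(t)$ has the constraint set

$$C(\bar r,E)=\Big\{r:\ 0\le r(t)\le\bar r(t),\ \sum_t r(t)=E\Big\}.$$

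The cost in [1] is $\frac12\|d+x/m\|^2$, where $d$ is the base load and the number $m$ of households is proportional to $n$. It is a load-variance cost with $L=1/m^2$. We take $T\ge2$ and consider two families.

- The *general family* contains all these sets. As in [1], adjacency means $\|\bar r-\bar r'\|_1\le\delta r$ and $|E-E'|\le\delta E$.
- In the *window family*, $\bar r$ is constant on one interval of slots and zero elsewhere. Any two members are adjacent, so arrival, departure, rate, and energy are all protected.

For both families, $V$ consists of the vectors whose entries sum to zero.

## IV. Overview of Main Results

### A. Results for general constrained optimization problems

The *response query* at price $p$ is $q_p(D)=P\sum_i b_{C_i}(p)$.

**Definition 5.** For a bounded set $S\subseteq V$, let

$$\gamma(S)=\min\{\operatorname{tr}\Sigma:\ \Sigma\succeq0,\ \Sigma\succeq vv^\top\text{ for all }v\in S\}.$$

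Define

$$S_p=\{P(b_C(p)-b_{C'}(p)):C\sim C'\},\qquad \Gamma=\sup_p\gamma(S_p).$$

The quantity $\gamma(S_p)/(2\rho)$ is the mean squared error of the best additive Gaussian noise that makes $q_p$ $\rho$-concentrated private.

Let $\Sigma(p)$ attain $\gamma(S_p)$. Its range lies in $V$. We take it to be measurable in $p$. If necessary, this can be arranged by rounding prices to a fine grid, which changes the bounds below by an arbitrarily small amount.

---

**Algorithm 1.** Differentially private distributed conditional gradient method.

**Input:** $U_0$, $\{C_i\}$, $K$, and $\rho$. **Output:** $\{r_i^{(K)}\}$.

Set $y_0=0$, $r_i^{(0)}=0$, and $\alpha_k=2/(k+1)$. For $k=1,\dots,K$:

1. The server broadcasts $p_k=\nabla U_0(y_{k-1})$.
2. User $i$ sends $b_{C_i}(p_k)$ to the server and sets $r_i^{(k)}=(1-\alpha_k)r_i^{(k-1)}+\alpha_kb_{C_i}(p_k)$.
3. The server draws $w_k\sim\mathcal N\big(0,\frac K{2\rho}\Sigma(p_k)\big)$. It sets $z_k=q_{p_k}(D)+w_k$ and $y_k=(1-\alpha_k)y_{k-1}+\alpha_kz_k$.

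---

The output is feasible because $\alpha_1=1$. The noise is reshaped at every price.

**Theorem 6.** *The broadcasts of Algorithm 1 are $\rho$-concentrated private. For every database and every admissible cost,*

$$\mathbb E\Big[U\Big(\sum_ir_i^{(K)}\Big)-U^*\Big]\le\frac{8L\Gamma}\rho+\frac{64Ln^2R^2}K.$$

This bound only improves as $K$ grows. Its first term is unavoidable for every family.

**Theorem 7.** *Put $h^2=\rho$ for concentrated privacy, and $h^2=\epsilon^2/4+2\delta$ for $(\epsilon,\delta)$-privacy. Suppose that $0<h<1$ and*

$$0<c<\Gamma\,\frac{1-h^2}{8h^2}.$$

*For all sufficiently large $n$, there is a load-variance cost for which every jointly private mechanism has expected suboptimality greater than $cL$ on some database.*

**Corollary 8.** *For every $(\mathcal F,\sim)$ and $0<\rho\le1/2$,*

$$\frac{L\Gamma}{16\rho}\le\mathrm{Price}_\rho\le\frac{8L\Gamma}\rho.$$

*For $0<\epsilon\le1$ and $0\le\delta\le\epsilon^2/8$, we have $\mathrm{Price}_{\epsilon,\delta}\ge L\Gamma/(8\epsilon^2)$. If also $\delta>0$, then $\mathrm{Price}_{\epsilon,\delta}=O(L\Gamma\log(1/\delta)/\epsilon^2)$.*

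The last assertion uses the conversion in Proposition 14 below. Under pure privacy, which is the notion used in [1], the same number Γ applies up to one logarithm.

**Theorem 9.** *If $2\le|\mathcal F|<\infty$ and $0<\epsilon\le1$, then*

$$\mathrm{Price}_{\epsilon,0}=O\big(L\Gamma\log|\mathcal F|/\epsilon^2\big),$$

*with a universal constant. The bound is achieved with private broadcasts.*

One might expect to remove the logarithm by measuring each query with the best pure mechanism in place of Gaussian noise. This is impossible.

**Theorem 10.** *For every even $J\ge2$, there is a finite family in dimension $T=O(J^{10})$ such that the following hold for all $0<\epsilon\le1$.*

1. *Every query $q_p$ can be answered under pure $\epsilon$-privacy with mean squared error $O(J^3/\epsilon^2)$, for any number of users.*
2. *$\mathrm{Price}_{\epsilon,0}=\Omega(LJ^4/\epsilon^2)$.*

We next compare Γ with the sensitivity $\Delta=\sup_{r,\,C\sim C'}\|\Pi_C(r)-\Pi_{C'}(r)\|$ of [1].

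**Proposition 11.** *We have $\Delta=\sup_{p,\,C\sim C'}\|b_C(p)-b_{C'}(p)\|$. Consequently $\Gamma\le T\Delta^2$, and $\Gamma\ge\Delta^2$ when $V=\mathbb R^T$.*

*Proof:* See Appendix A. ∎

Thus Δ is the largest Demyanov distance [20] between adjacent sets. When $V=\mathbb R^T$, no mechanism can avoid paying for it. However, Δ leaves a factor of $T$ undetermined.

Hausdorff distance cannot replace Δ. Let $\mathcal F$ consist of the diameters of the unit disk, with two diameters adjacent when the angle between them is at most $\eta$. For two distinct nearby diameters, some price produces nearly opposite responses. Hence $\Gamma\ge4$ for every $\eta>0$.

### B. Results for the case of EV charging

**Theorem 12.** *For the general family with $\delta r,\delta E\le r_{\max}$,*

$$\frac{(T-1)^2}T\max(\delta r,\delta E)^2\le\Gamma\le(T-1)(2\delta r+\delta E)^2.$$

*For the window family, $\Gamma=\Theta(r_{\max}^2T\log^4T)$ as $T\to\infty$.*

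Taking $L=1/m^2$ in Theorems 6 and 7 gives the following.

**Corollary 13.** *For $\rho\le1/2$ and sufficiently large $n$, the optimal worst-case suboptimality for these two families is, respectively,*

$$\Theta\Big(\frac{T(\delta r+\delta E)^2}{m^2\rho}\Big)\qquad\text{and}\qquad\Theta\Big(\frac{r_{\max}^2T\log^4T}{m^2\rho}\Big).$$

If specifications are stored in $b$ bits, Theorem 9 gives suboptimality $O(b\Gamma/(m\epsilon)^2)$ under pure privacy. For any fixed finite set of specifications with $\Gamma>0$, the optimal rate is therefore $(n\epsilon)^{-2}$.

## V. Differentially Private Distributed Conditional Gradient Method

### A. Review: Results from differential privacy

**Proposition 14** ([4]). *Adaptive composition of concentrated private mechanisms adds their parameters. A $\rho$-concentrated private mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-private for every $\delta\in(0,1)$.*

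We also use the Hellinger distance, defined by $H(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It is a metric and does not increase under post-processing. Its square is jointly convex and is bounded by both the Kullback–Leibler divergence and the $\chi^2$ divergence.

**Proposition 15.** *The laws of a private output on adjacent databases satisfy $H\le h$, with $h$ as in Theorem 7.*

*Proof:* Concentrated privacy bounds the Kullback–Leibler divergence by $\rho$. Under $(\epsilon,\delta)$-privacy, the two laws are obtained by a common post-processing [21] from the distribution

$$\Big(\delta,\ \frac{(1-\delta)e^\epsilon}{1+e^\epsilon},\ \frac{1-\delta}{1+e^\epsilon},\ 0\Big)$$

and its reversal. For that pair, $H^2=2-2(1-\delta)/\cosh(\epsilon/2)\le2\delta+\epsilon^2/4$. ∎

### B. Proof that Algorithm 1 preserves privacy

Fix $z_1,\dots,z_{k-1}$, which determine $p_k$. On adjacent databases, the means of $z_k$ differ by some $v\in S_{p_k}$. The inequality $\Sigma(p_k)\succeq vv^\top$ implies that $v$ lies in the range of $\Sigma(p_k)$ and that

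$$v^\top\Sigma(p_k)^+v\le1,\tag{2}$$

where $+$ denotes the pseudoinverse.

The Rényi divergence of order $\alpha$ between the two Gaussian laws is therefore at most $\alpha\rho/K$. By Proposition 14, the transcript $(z_1,\dots,z_K)$ is $\rho$-concentrated private. The prices are functions of this transcript.

### C. Suboptimality analysis

We allow a bounded bias in the analysis, because Section VII will need it.

**Lemma 16.** *Suppose that step 3 uses $z_k=q_{p_k}(D)+\beta_k+w_k$, where $\beta_k$ is determined by $z_1,\dots,z_{k-1}$ and $\|\beta_k\|\le B$. Then the expected suboptimality is at most*

$$L\big(8\Gamma/\rho+35B^2+64n^2R^2/K\big).$$

*Proof:* See Appendix B. ∎

Taking $B=0$ completes the proof of Theorem 6.

## VI. Lower Bound on the Suboptimality

A mechanism need not use the responses $b_C(p)$ at all, and it could choose much less sensitive points. We prevent this by placing the target load just inside an extreme point of the average constraint set. Almost every user must then stay close to $b_C(p)$. A large population still has enough room to move the aggregate in every direction of $V$. The schedules of the majority must therefore reveal the total response of a small group.

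**Lemma 17.** *Fix sets $C^1,\dots,C^A\in\mathcal F$ and a price $p$, and let $b_a=b_{C^a}(p)$. For every $\eta>0$, there is $\xi>0$ such that all random vectors $X_a\in C^a$ satisfy*

$$\Big\|\frac1A\sum_a(\mathbb EX_a-b_a)\Big\|\le\xi\quad\Longrightarrow\quad\frac1A\sum_a\mathbb E\|X_a-b_a\|^2\le\eta.$$

**Lemma 18.** *Let $0<\tilde h<1$, and let $W$ be a square-integrable random vector. If the laws of $W$ and $W+v$ are within Hellinger distance $\tilde h$ for every $v\in S$, then*

$$\mathbb E\|W\|^2\ge\gamma(S)\,\frac{1-\tilde h^2}{4\tilde h^2}.$$

*Proof:* Both lemmas are proved in Appendix C. ∎

*Proof (of Theorem 7):* Put $\beta=\sqrt{2c}$. The positive semidefinite matrices with a given bound on the trace form a compact set. Hence $\gamma(S_p)$ is the supremum of $\gamma(S)$ over finite $S\subseteq S_p$. Choose $p$ and a finite $S\subseteq S_p$ with

$$\beta^2<\gamma(S)(1-h^2)/(4h^2).$$

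Choose $C^1,\dots,C^A\in\mathcal F$ that include the adjacent pairs defining $S$ and whose directions span $V$. Next choose an integer $k$, and then $\eta>0$, so that $\tilde h=h+2\sqrt{A/k}<1$ and

$$(\beta+k\sqrt\eta)^2<\gamma(S)\,\frac{1-\tilde h^2}{4\tilde h^2}.\tag{3}$$

Let $\xi$ be given by Lemma 17. Put $\bar C=\frac1A\sum_aC^a$ and $\bar b=\frac1A\sum_ab_a$. Choose $s$ in the relative interior of $\bar C$ with $\|s-\bar b\|\le\xi/2$. The cost is

$$U(x)=\tfrac L2\|x-ns\|^2.$$

Suppose that, for arbitrarily large $n$, some jointly private mechanism has expected suboptimality at most $cL$ on every database. Give user $i$ the set $C^{a_i}$, where the types $a_i$ are independent and uniform on $[A]$.

*Step 1: The aggregate is close to the target.* The set $P\bar C$ contains a ball of $V$ around $Ps$, of some radius $\kappa>0$. Let $\pi_a$ be the empirical frequency of type $a$. If $R\sum_a|\pi_a-1/A|\le\kappa$, then comparing support functions shows that $Ps\in\sum_a\pi_aPC^a$. Some feasible aggregate $x$ then has $P(x-ns)=0$.

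By Hoeffding's inequality, this fails with probability $e^{-\Omega(n)}$. Every feasible aggregate satisfies $\|x-ns\|\le2nR$. It follows that

$$\mathbb E\Big\|P\Big(\sum_ir_i-ns\Big)\Big\|^2\le\beta^2+o(1).\tag{4}$$

*Step 2: The users are close to their responses.* Let $X_a$ be the schedule of a uniformly random user, conditioned on that user having type $a$. Both $X_a-b_a$ and $s-\bar b$ lie in $V$, so

$$\frac1A\sum_a(\mathbb EX_a-b_a)=\frac1n\,\mathbb E\,P\Big(\sum_ir_i-ns\Big)+(s-\bar b).$$

By (4), this vector has norm at most $\xi$ for large $n$. Lemma 17 gives $\frac1n\sum_i\mathbb E\|r_i-b_{a_i}\|^2\le\eta$.

Let $I$ be the set of the $k$ indices with the smallest terms in this sum. This set is not random. Define

$$W=P\Big(ns-\sum_{i\notin I}r_i-\sum_{i\in I}b_{a_i}\Big).$$

By the Cauchy–Schwarz inequality, $\mathbb E\|\sum_{i\in I}(r_i-b_{a_i})\|^2\le k^2\eta$. Combining this with (4) gives

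$$(\mathbb E\|W\|^2)^{1/2}\le\beta+k\sqrt\eta+o(1).\tag{5}$$

*Step 3: The law of $W$ is insensitive to shifts.* Let $W^a$ be defined like $W$, except that the type of one uniformly chosen member of $I$ is reset to $a$ before the mechanism is run. The new law of the types has density

$$\frac Ak\,\#\{i\in I:a_i=a\}$$

with respect to the old one. Its $\chi^2$ divergence is $(A-1)/k$, so $H(W^a,W)\le\sqrt{A/k}$.

Now let $C^a\sim C^{a'}$. Condition on the chosen index and on all the other types. The two resulting databases are adjacent at a member of $I$. Moreover, $W^a+Pb_a$ and $W^{a'}+Pb_{a'}$ are the same function of $(r_i)_{i\notin I}$. Joint privacy, Proposition 15, and convexity give

$$H(W^a+Pb_a,\ W^{a'}+Pb_{a'})\le h.$$

By the triangle inequality, $H(W+v,W)\le\tilde h$ for every $v\in S$. For large $n$, Lemma 18 now contradicts (3) and (5). ∎

## VII. Pure Differential Privacy

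### A. An upper bound for every finite family

The server will sample a whole transcript of Algorithm 1 from a modified law and publish it. The users then carry out the updates in step 2 with the prices that the transcript determines.

*Proof (of Theorem 9):* We may assume $\Gamma>0$, since otherwise Algorithm 1 has identical transcripts on adjacent databases. Set

$$N=|\mathcal F|^2,\qquad a=2\ln(2N),\qquad\lambda=4a/\epsilon,\qquad\rho=\epsilon^2/(16a).$$

Then $\lambda\ge1$ and $\lambda\rho+a/\lambda=\epsilon/2$. Choose $K$ so that $64n^2R^2/K\le\Gamma/\rho$.

*The mechanism.* Let $\mu_D$ be the law of the transcript $z=(z_1,\dots,z_K)$ of Algorithm 1. Let $f_D$ be its density with respect to $\sum_{D'\in\mathcal F^n}\mu_{D'}$. Let $\operatorname{dist}$ be the distance in the adjacency graph of databases, which may be infinite. Define

$$g_D(z)=\max_{D'}\ e^{-\epsilon\operatorname{dist}(D,D')/2}f_{D'}(z).$$

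The server publishes $z$ with density $g_D/\int g_D$. Between adjacent databases, the numerator and the denominator each change by a factor of at most $e^{\epsilon/2}$. The broadcast is therefore purely $\epsilon$-private. Also $\int g_D\ge1$, because $g_D\ge f_D$.

*Biased transcripts.* Fix $D$. Each ordered adjacent pair $(C,C')$ defines a function $v(p)=P(b_{C'}(p)-b_C(p))$, which we call an *atom*. There are at most $N$ atoms.

For a linear combination $u$ of atoms, let $\mu^u$ be the law of the transcript with bias $\beta_k=u(p_k)$. Put $\Lambda_k=\frac K{2\rho}\Sigma(p_k)$. Since $u(p_k)$ lies in the range of $\Lambda_k$, we have $d\mu^u/d\mu_D=e^{\ell(u)}$, where

$$\ell(u)=\sum_ku(p_k)^\top\Lambda_k^+\big(z_k-q_{p_k}(D)\big)-\tfrac12Q(u),\qquad Q(u)=\sum_ku(p_k)^\top\Lambda_k^+u(p_k).$$

For fixed $z$, the first sum is linear in $u$, and $Q$ is a quadratic form. By (2), $Q(v)\le2\rho$ for every atom $v$.

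*Sampling the atoms.* If $\operatorname{dist}(D,D')=j<\infty$, then $\mu_{D'}=\mu^u$ for a sum $u=v_1+\dots+v_j$ of atoms. Fix $z$. Form $I\subseteq[j]$ by keeping each index independently with probability $1/\lambda$, and let $u_I=\lambda\sum_{i\in I}v_i$. Then

$$\mathbb E_I\big[\ell(u_I)-a|I|\big]=\ell(u)-\frac{\lambda-1}2\sum_iQ(v_i)-\frac{aj}\lambda\ \ge\ \ell(u)-\frac{\epsilon j}2.$$

Hence some $I$ satisfies $e^{-\epsilon j/2}e^{\ell(u)}\le e^{-a|I|}e^{\ell(u_I)}$. This holds for every $D'$ at finite distance and every $z$. The measure with density $g_D$ is therefore dominated by

$$\sum_{s\ge0}e^{-as}\sum_{v_1,\dots,v_s}\mu^{\lambda(v_1+\dots+v_s)},$$

where the inner sum runs over all sequences of $s$ atoms.

*Suboptimality.* For fixed $D$, the suboptimality is a nonnegative function of $z$. Every atom satisfies $\|v(p)\|^2\le\Gamma$, so Lemma 16 applies to each term of the last sum with $B=s\lambda\sqrt\Gamma$. Since $Ne^{-a}=1/(4N)$, the expected suboptimality is at most

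$$L\Gamma\sum_{s\ge0}(4N)^{-s}\Big(\frac9\rho+35s^2\lambda^2\Big)=O\Big(\frac{L\Gamma}{\epsilon^2}\Big(a+\frac{a^2}N\Big)\Big).$$

Finally, $a\le2N$ and $a=O(\log|\mathcal F|)$. ∎

### B. A family for which optimization costs more than any response query

Each user in this family holds a path in a large tree. A single price reveals little about the path, whereas a good schedule reveals half of it.

Let $M=J^3$. A *type* is a sequence $\theta=(\theta_0,\dots,\theta_{J-1})$ of blocks $\theta_j\in\{\pm1\}^M$. Its *path* consists of the nodes $v_j=(\theta_0,\dots,\theta_{j-1})$, at depths $j=0,\dots,J-1$.

There are at most $2^{MJ}$ nodes. Assign them unit vectors $f_v$ with

$$|\langle f_v,f_w\rangle|\le\frac1{11J}\qquad(v\ne w).$$

By Hoeffding's inequality, normalized random sign vectors have this property in dimension $O(MJ^3)$. For a node $v$ at depth $j$ and for $t\in[M]$, put $a_{v,t}=e_{j+1}\otimes f_v\otimes e_t$. After one extra coordinate is added, the dimension is $T=O(J^{10})$.

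Let $C_\theta$ be the convex hull of three kinds of points:

- *path points* $(\theta_{j,t}\,a_{v_j,t},\ j/J)$, for all $j$ and $t$;
- *off-path points* $(\pm11J\,a_{w,t},\ 2)$, for all $t$ and all nodes $w$ not on the path of $\theta$;
- *common points* $(\pm2a_{v,t},\ 3)$, for all $t$ and all nodes $v$.

All the sets $C_\theta$ are mutually adjacent. The family has one more member, which is adjacent to no other:

$$C_\circ=\{(u,s):\ \|u\|^2\le2cs\le1\},\qquad c=J\tau_0,\qquad\tau_0=\frac1{MJ(J+1)}.$$

This set is full-dimensional, so $P$ is the identity.

**Lemma 19.** *At any fixed price, the responses of all the sets $C_\theta$ together comprise at most $4M+1$ path points, $J+1$ off-path points, and one common point.*

*Proof:* See Appendix D. ∎

*Proof (of Theorem 10):* For the first assertion, count the users who give each of the responses in Lemma 19. Add independent Laplace noise of scale $2/\epsilon$ to these counts, which is purely $\epsilon$-private [3]. The number of users holding $C_\circ$ is the same in adjacent databases and needs no noise. The squared norms of the possible responses sum to $O(M+J^3)$. The resulting estimate of $q_p$ thus has mean squared error $O(J^3/\epsilon^2)$.

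For the second assertion, let $k=\lfloor MJ/(4\epsilon)\rfloor$. The database $D_\theta$ has $k$ users holding $C_\theta$ and $k$ users holding $C_\circ$. The cost is

$$U(x,s)=\tfrac L2\|x\|^2+Lkc\,s.$$

Let $(x,\sigma)\in C_\theta$ and $(u,s)\in C_\circ$ be the average schedules of the two groups. Their cost is at least $Lk^2g(x,\sigma,u)$, where

$$g(x,\sigma,u)=\tfrac12\|x+u\|^2+\tfrac12\|u\|^2+c\sigma.$$

Equality holds when $2cs=\|u\|^2$.

*The optimum.* Define

$$y_\theta=\tau_0\sum_{j,t}(J-j)\,\theta_{j,t}\,a_{v_j,t}.$$

Give each path point at depth $j$ the weight $2\tau_0(J-j)$. These weights sum to one and produce a point $(2y_\theta,\sigma^*)\in C_\theta$. In particular, $\|y_\theta\|\le1/2$, so $u=-y_\theta$ is feasible.

At $(2y_\theta,\sigma^*,-y_\theta)$, the gradient of $g$ is $(y_\theta,c,0)$. The inner product of $(y_\theta,c)$ with a point defining $C_\theta$ is:

- exactly $(J-j)\tau_0+j\tau_0=J\tau_0$ for a path point;
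- at least $2J\tau_0-J\tau_0=J\tau_0$ for an off-path point;
- at least $3J\tau_0-2J\tau_0=J\tau_0$ for a common point.

So this choice is optimal. Expanding the quadratic $g$ around it shows that the suboptimality of any schedule is at least

$$\tfrac12Lk^2\|u+y_\theta\|^2.\tag{6}$$

*Packing.* Consider the $2^{MJ/2}$ types whose last $J/2$ blocks contain only ones. Two such types have different nodes at every depth $j\ge J/2$. Since $\|f_v-f_w\|\ge1$ for $v\ne w$,

$$\|y_\theta-y_{\theta'}\|^2\ge\tau_0^2M\sum_{i=1}^{J/2}i^2\ge\frac1{96MJ}=:4\omega^2.$$

Suppose that a purely jointly private mechanism has expected suboptimality at most $Lk^2\omega^2/4$ on all these databases. By (6) and Markov's inequality, on $D_\theta$ the vector $u$ falls in the open ball of radius $\omega$ around $-y_\theta$ with probability at least $1/2$. These balls are disjoint.

The vector $u$ depends only on the schedules of the second group. Any two of the databases are connected by $k$ adjacent changes in the first group. On one fixed database, each ball therefore has probability at least $e^{-\epsilon k}/2$. This gives

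$$2^{MJ/2}e^{-MJ/4}\le2,$$

which is false because $MJ\ge16$. Hence $\mathrm{Price}_{\epsilon,0}\ge Lk^2\omega^2/4=\Omega(LJ^4/\epsilon^2)$. ∎

## VIII. Sensitivity Computation: The Case of EV Charging

A vehicle responds to a price by filling the cheapest slots up to their limits until its energy requirement is met. Among slots of equal price, it fills the later ones first. All vehicles thus use the same ranking of the slots.

For lower bounds on Γ, we use a standard inequality.

**Lemma 20.** *If the $k$ columns of a matrix $G$ belong to $S$, then $\gamma(S)\ge\|G\|_*^2/k$.*

*Proof:* If $\Sigma$ is feasible in Definition 5, then $G=\Sigma^{1/2}Z$ for a matrix $Z$ whose columns have norm at most one. Hence $\|G\|_*\le\|\Sigma^{1/2}\|_F\|Z\|_F\le\sqrt{k\operatorname{tr}\Sigma}$. ∎

The next two subsections prove Theorem 12.

### A. The general family

Raising one rate limit by $x$ moves at most $x$ units of energy into that slot. Changing $E$ by $x$ changes the response by $|x|$ in the $\ell_1$ norm. To pass between adjacent specifications, first raise the limits that increase, then change $E$, and then lower the remaining limits. The response changes by at most $2\delta r+\delta E$, in agreement with the bound on Δ in [1]. The matrix $(2\delta r+\delta E)^2P$ now gives the upper bound.

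For the lower bound, take $p=e_T$. The sets $C(r_{\max}e_t,\delta E)$ and $C(r_{\max}e_t,0)$ show that $\delta E\,Pe_t\in S_p$ for all $t$. Lemma 20 gives $\Gamma\ge(\delta E)^2(T-1)^2/T$.

For $t<T$, the sets $C(r_{\max}e_T+\delta r\,e_t,\ \delta r)$ and $C(r_{\max}e_T,\ \delta r)$ show that $\delta r(e_t-e_T)\in S_p$. The matrix with these $T-1$ columns has all singular values at least $\delta r$. Hence $\Gamma\ge(T-1)(\delta r)^2$. ∎

### B. The window family

*Upper bound.* Fix $p$, and place slot $t$ at the point $(t,\text{rank of }t)$ in the plane. Call the product of a time interval and an initial interval of ranks a *rectangle*. Every response equals a rate of at most $r_{\max}$ times a convex combination of the indicators of two rectangles.

Let $\ell=1+\lceil\log_2T\rceil$. Every rectangle is a disjoint union of at most $2\ell^2$ products of dyadic intervals, and every slot lies in $\ell^2$ such products. Let $B_p$ be the incidence matrix between slots and these products.

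Every response then has the form $r_{\max}B_pz$, where $z$ has nonnegative entries and $\|z\|^2\le2\ell^2$. Two such vectors satisfy $\|z-z'\|^2\le4\ell^2$. Therefore

$$\Sigma=4\ell^2r_{\max}^2\,PB_pB_p^\top P\tag{7}$$

is feasible for $\gamma(S_p)$, and its trace is at most $4r_{\max}^2T\ell^4$.

*Lower bound.* Let $k=\lfloor\sqrt T\rfloor$. Label the first $k^2$ slots by pairs $(i,j)\in[k]^2$, with time ordered first by $i$ and then by $j$. Choose prices ordered first by $j$ and then by $i$.

A vehicle with rate $r_{\max}$, window $\{i\le a\}$, and energy $ab\,r_{\max}$ responds with $r_{\max}$ times the indicator of $\{i\le a,\ j\le b\}$. It is adjacent to a vehicle with $E=0$. So $S_p$ contains the $k^2$ columns of $r_{\max}PG$. Here $G$ is the Kronecker square of the $k\times k$ triangular matrix of ones, padded with zero rows.

That triangular matrix has singular values [19]

$$\Big(2\sin\frac{(2j-1)\pi}{4k+2}\Big)^{-1}\ge\frac k{\pi j},\qquad j\in[k].$$

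Hence $\|G\|_*\ge(k\ln k/\pi)^2$. The matrix $G-PG$ has rank at most one and norm at most $k^2$. For large $T$, Lemma 20 gives

$$\Gamma\ge r_{\max}^2k^2\Big(\frac{\ln^2k}{\pi^2}-1\Big)^2=\Omega(r_{\max}^2T\log^4T).\qquad∎$$

**Remark 21.** The covariance (7) can be used directly in Algorithm 1, and it is easy to sample from. Its dependence on the price is essential. As $p$ varies, every vector in $\{0,r_{\max}\}^T$ occurs as a response. Applying Lemma 20 to the projections of these $2^T$ vectors shows that a covariance valid for all prices has trace at least $r_{\max}^2(T-1)^2/4$. This is larger than Γ by a factor of order $T/\log^4T$.

## IX. Conclusions

For every family of convex constraints, concentrated privacy makes distributed optimization as costly as the hardest single response query, up to a universal constant. A conditional gradient method with price-dependent noise attains this cost. Under pure privacy, the same quantity determines the cost for finite families up to a logarithm. The equivalence with a single query fails there by a polynomial factor.

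These results have limits:

- The lower bound in Theorem 7 requires a population size that depends on the family.
- Algorithm 1 uses on the order of $n^2R^2\rho/\Gamma$ iterations to reach its optimal guarantee.
- Computing $\Sigma(p)$ is a semidefinite program for finite families, but it may be difficult for others.
- The mechanism of Theorem 9 is computed centrally, and we do not know an efficient implementation.

A characterization of the pure price up to a constant factor remains open. By Theorem 10, it cannot depend only on the costs of individual response queries.

## Appendix A: Proof of Proposition 11

Fix $C\sim C'$. Let

$$\Delta_1=\sup_r\|\Pi_C(r)-\Pi_{C'}(r)\|,\qquad\Delta_2=\sup_p\|b_C(p)-b_{C'}(p)\|.$$

Suppose first that $p$ has a unique minimizer on both sets. Then $\Pi_C(-tp)\to b_C(p)$ as $t\to\infty$, and likewise for $C'$. Hence $\|b_C(p)-b_{C'}(p)\|\le\Delta_1$.

For general $p$, the point $b_C(p)+b_{C'}(p)$ is the response of $C+C'$. It is an extreme point, and it has only one decomposition as a sum of points of $C$ and $C'$. By Straszewicz's theorem [22, Theorem 18.6], every extreme point is a limit of exposed points. An exposed point of $C+C'$ has the form $b_C(p')+b_{C'}(p')$, where $p'$ has a unique minimizer on both sets. Passing to a convergent subsequence of these decompositions gives $\Delta_2\le\Delta_1$.

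Conversely, the support function $h_C(u)=\max_{r\in C}\langle u,r\rangle$ has gradient $b_C(-u)$ almost everywhere. So $\phi=h_C-h_{C'}$ is $\Delta_2$-Lipschitz. By Moreau's decomposition [22, Theorem 31.5], the point $u=r-\Pi_C(r)$ minimizes $h_C(u)+\frac12\|u-r\|^2$. Define $u'$ in the same way for $C'$. Adding the strong convexity inequalities for the two minimizers gives

$$\|u-u'\|^2\le\phi(u')-\phi(u)\le\Delta_2\|u-u'\|.$$

Thus $\Delta_1\le\Delta_2$.

Finally, $\Delta^2P$ is feasible in Definition 5, and $\Sigma\succeq vv^\top$ implies $\operatorname{tr}\Sigma\ge\|v\|^2$. These facts give the two bounds on Γ. ∎

## Appendix B: Proof of Lemma 16

Write $s_k=q_{p_k}(D)$, $x_k=P\sum_ir_i^{(k)}$, and $\sigma^2=K\Gamma/(2\rho)$. Let $x^*$ minimize $U_0$ over $P\sum_iC_i$, and let $g=\nabla U_0(x^*)$. Define

$$F(y)=U_0(y)-U_0(x^*)-\langle g,y-x^*\rangle,\qquad\Psi_k=F(y_k)+\langle g,x_k-x^*\rangle.$$

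The function $F$ is convex and $L$-smooth, and its minimum value is $F(x^*)=0$. The standard inequalities for such functions give

$$\frac{\|\nabla F(y)\|^2}{2L}\le F(y)\le\langle\nabla F(y),y-x^*\rangle-\frac{\|\nabla F(y)\|^2}{2L}.\tag{8}$$

*The tracking error.* Unrolling the updates gives, for $k\ge1$,

$$y_k-x_k=\sum_{j\le k}\frac{2j}{k(k+1)}(\beta_j+w_j).$$

The weights sum to one, so the bias part has norm at most $B$. The $w_j$ are martingale differences with $\mathbb E\|w_j\|^2\le\sigma^2$. The noise part therefore has second moment at most $\sigma^2\min\{1,4/(3k)\}$. In particular,

$$\mathbb E\|y_K-x_K\|^2\le2B^2+\frac{8\sigma^2}{3K}.\tag{9}$$

Also $\|s_k-x_{k-1}\|\le2nR$, and $w_k$ has conditional mean zero. Hence

$$\mathbb E\|z_k-y_{k-1}\|^2\le\sigma^2+2(2nR+2B)^2+2\sigma^2\le c_0,$$

where $c_0=3\sigma^2+16n^2R^2+16B^2$.

*One iteration.* Put $G=\nabla F(y_{k-1})=p_k-g$. By smoothness,

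$$F(y_k)\le F(y_{k-1})+\alpha_k\langle G,z_k-y_{k-1}\rangle+\tfrac L2\alpha_k^2\|z_k-y_{k-1}\|^2.$$

The users' responses satisfy $\langle G+g,s_k-x^*\rangle\le0$. Combining these two inequalities with the right-hand side of (8), we obtain

$$\Psi_k\le(1-\alpha_k)\Psi_{k-1}+\alpha_k\Big(\langle G,\beta_k+w_k\rangle-\frac{\|G\|^2}{2L}\Big)+\tfrac L2\alpha_k^2\|z_k-y_{k-1}\|^2.$$

The expression in large parentheses has expectation at most $LB^2/2$. Put $\psi_k=\mathbb E\Psi_k-LB^2/2$ and multiply by $k(k+1)$. This gives

$$k(k+1)\psi_k\le(k-1)k\,\psi_{k-1}+2Lc_0.$$

Summing over $k$ yields

$$\mathbb E\Psi_K\le\frac{LB^2}2+\frac{2Lc_0}{K+1}.\tag{10}$$

*Conclusion.* Smoothness and the left-hand side of (8) imply $F(x_K)\le2F(y_K)+L\|y_K-x_K\|^2$. Optimality of $x^*$ implies $\langle g,x_K-x^*\rangle\ge0$. Therefore

$$U_0(x_K)-U_0(x^*)\le2\Psi_K+L\|y_K-x_K\|^2.$$

Substituting (9), (10), and the values of $c_0$ and $\sigma^2$ proves the lemma. ∎

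## Appendix C: Proofs for the Lower Bound

### A. Proof of Lemma 17

Suppose that the claim fails for some $\eta$. Probability measures on a compact set are weakly compact. Letting $\xi\to0$, we obtain random vectors $X_a\in C^a$ with the following property. For uniformly random $a$, the vector $Z=X_a-b_a$ satisfies $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\ge\eta$.

By the definition of the response, $(\langle p,Z\rangle,Z(1),\dots,Z(T))$ is lexicographically nonnegative. Its first entry is nonnegative and has mean zero, so it vanishes almost surely. The same argument then applies to each later entry in turn. Hence $Z=0$ almost surely, which is a contradiction. ∎

### B. Proof of Lemma 18

Fix $v\in S$ and a vector $u$. Let $\mu$ be the law of $\langle u,W\rangle$, with mean $m_0$ and variance $\sigma^2$. Let $\nu$ be its translate by $t=\langle u,v\rangle$, and put $x_0=m_0+t/2$. Then

$$t=\int(x-x_0)\,(\sqrt{d\nu}+\sqrt{d\mu})(\sqrt{d\nu}-\sqrt{d\mu}).$$

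By the Cauchy–Schwarz inequality,

$$t^2\le2\tilde h^2\int(x-x_0)^2(d\mu+d\nu)=\tilde h^2(4\sigma^2+t^2).$$

Since $u$ was arbitrary,

$$\frac{4\tilde h^2}{1-\tilde h^2}\operatorname{Cov}(W)\succeq vv^\top\qquad\text{for all }v\in S.$$

The matrix on the left is feasible in Definition 5. Taking its trace proves the lemma. ∎

## Appendix D: Proof of Lemma 19

The sets $C_\theta$ are finitely many polytopes. We may therefore perturb the price, without changing any of their responses, so that the defining points have distinct values and the last coordinate of the price is nonzero. Here the *value* of a point is its inner product with the price.

Write the price as $(y,J\tau)$, and put

$$y_{v,t}=\langle y,a_{v,t}\rangle,\qquad\mu_v=\max_t|y_{v,t}|,\qquad\mu=\max_v\mu_v.$$

Then:

- a path point has value $\theta_{j,t}\,y_{v_j,t}+j\tau$;
- the best off-path point at a node $w$ has value $-11J\mu_w+2J\tau$;
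- the best common point has value $-2\mu+3J\tau$.

Only the best common point can be a response. A path has $J$ nodes, so the best off-path point of any type lies at one of the $J+1$ nodes with the largest $\mu_w$. Each of these nodes contributes at most one response.

It remains to count path points. If $\tau<0$ or $\mu>3J\tau$, the best common point beats every path point. Otherwise, rescale so that $\tau=1$ and $\mu\le3J$. Every path point then has value at least $-3J$.

Call a node *heavy* if $\mu_v\ge1/2$. The best off-path point at a heavy node has value at most $-7J/2$. A type that responds with a path point therefore has every heavy node on its path. We consider only such types.

At a node of depth $j$ that is not heavy, all path points have values in $(j-\frac12,j+\frac12)$. If no node is heavy, only the $2M$ possible path points at the root can be responses.

Otherwise, let $v$ be the deepest heavy node, and let $j$ be its depth.

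- The types under consideration share $\theta_0,\dots,\theta_{j-1}$. They have the same path points at depths less than $j$, and these contribute at most one response.
- The node $v$ contributes at most $2M$ responses.
- Among greater depths, only $j+1$ can contribute. For this to happen, all of the type's values at depth $j$ must exceed $j+\frac12$. That forces $\theta_{j,t}=\operatorname{sign}(y_{v,t})$ for every $t$, which determines the node at depth $j+1$. This node contributes at most $2M$ responses.

The total is at most $4M+1$. ∎
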